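\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\begin{document}

\title[The distance between two random points in $l_p^n$-balls]{A short proof of the central limit theorem for the distance between two random points in $l_p^n$-balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alonso-Guti\'errez, Mart\'in Go\~ni and Prochno proved a central limit theorem, as $n\to\infty$ with $1\le p\le\infty$ fixed, for the Euclidean distance between two independent points that are uniform in the $l_p^n$-ball or cone distributed on its boundary. We derive it from the classical one-dimensional central limit theorem: we multiply the points by independent radii, and then remove the radii by dividing characteristic functions. One argument covers the ball, its boundary and every $0<p\le\infty$, and no covariance is computed. The same radii give a short proof of their large deviation principle for $1\le p<2$. For completeness, we also include their argument for the large deviations when $2\le p\le\infty$.
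\end{abstract}

\maketitle

\section{Introduction, notation and results}

Many quantities attached to a high-dimensional convex body behave like sums of independent random variables. The oldest example is the Gaussian limit for a coordinate of a random point on the sphere (see \cite{DF}), and a far-reaching one is Klartag's central limit theorem for convex sets \cite{K}. For $l_p^n$-balls, the representation of Schechtman and Zinn \cite{SZ} and of Rachev and R\"uschendorf \cite{RR} makes the analogy precise. It has led to central limit theorems (CLTs) and large deviation principles (LDPs) for norms and projections, for example in \cite{GKR,KPT}.

The distance between two random points was studied in the Euclidean case by Hammersley \cite{H} and Lord \cite{L}. Recently, Alonso-Guti\'errez, Mart\'in Go\~ni and Prochno \cite{AMP} proved a CLT for this distance in $l_p^n$-balls and on their boundaries, for all $1\le p\le\infty$, and complemented it with LDPs. The purpose of this note is to give a simpler proof of their CLT. The method also simplifies the LDP for $1\le p<2$. No result of \cite{AMP} is assumed.

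For $0<p<\infty$ let $\|x\|_p=(\sum_{i=1}^n|x_i|^p)^{1/p}$, let $\|x\|_\infty=\max_i|x_i|$, and put $B_p^n=\{x\in\R^n:\|x\|_p\le1\}$. Throughout, $p$ is fixed, $n\ge2$, and $1/\infty=0$. \emph{The random vectors $X=X^{(n)}$ and $Y=Y^{(n)}$ are always independent, and are either both uniform in $B_p^n$ or both distributed according to the cone measure on $\partial B_p^n$.} Their normalised distance is
\[
D_{n,p}:=n^{1/p-1/2}\|X-Y\|_2 .
\]
Let $g$ have density proportional to $e^{-|x|^p/p}$ if $p<\infty$, and be uniform on $[-1,1]$ if $p=\infty$. Let $g'$ be an independent copy of $g$, and set
\[
m_k:=\E|g|^k=
\begin{cases}
p^{k/p}\,\Gamma(\frac{k+1}p)/\Gamma(\frac1p),&p<\infty,\\
1/(k+1),&p=\infty,
\end{cases}
\qquad c_p:=\sqrt{2m_2}.
\]

\subsection{Central limit theorem}

\begin{theorem}\label{CLT}
Let $0<p\le\infty$. Both in the ball and on its boundary,
\[
\sqrt n\,(D_{n,p}-c_p)\dto N(0,\sigma_p^2),
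\qquad
\sigma_p^2:=\frac{m_4+(1-\frac4p)m_2^2}{4m_2}>0 .
\]
\end{theorem}

For $1\le p<\infty$ this is \cite[Theorem 1.1]{AMP}, where the constants are written in terms of $M_p(k)=p^{-k/p}m_k$. For $p=\infty$ we get $c_\infty^2=2/3$ and $\sigma_\infty^2=7/30$, which is \cite[Theorem 1.2]{AMP}. The range $0<p<1$ is included because the proof does not use convexity.

\subsection{Large deviation principles}

For $2\le p<\infty$ put $h=p^{-1/p}g$ and $h'=p^{-1/p}g'$, and let
\[
V:=\bigl(h^2,(h')^2,hh',|h|^p,|h'|^p\bigr),\qquad
\Lambda_p(t):=\log\E e^{\langle t,V\rangle},\quad t\in\R^5 .
\]
Let $\mathcal E$ be the set of $x=(a,b,c,u,v)\in\R^5$ with $a,b\ge0$, $c^2\le ab$ and $u,v>0$. On $\mathcal E\times(0,1]^2$ define the continuous function
\[
F(x,r,s):=\bigl(r^2au^{-2/p}+s^2bv^{-2/p}-2rsc(uv)^{-1/p}\bigr)^{1/2}.
\]
For $p=\infty$ and $t\in\R$ let
\[
\Lambda_\infty(t):=\log\E e^{t(g-g')^2}=\log\int_0^2e^{tx^2}\Bigl(1-\frac x2\Bigr)dx .
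\]
A star denotes the Legendre--Fenchel transform, and $\inf\emptyset=\infty$. The next two statements are \cite[Theorems 1.3--1.5]{AMP}.

\begin{theorem}\label{LDPlarge}
Let $2\le p\le\infty$. Then $(D_{n,p})_n$ satisfies an LDP on $\R$ with speed $n$ and a good rate function. For $p<\infty$, the rate functions on the boundary and in the ball are, respectively,
\begin{align*}
I_p^\partial(z)&=\inf\{\Lambda_p^*(x):x\in\mathcal E,\ F(x,1,1)=z\},\\
I_p^B(z)&=\inf\{\Lambda_p^*(x)-\log(rs):x\in\mathcal E,\ 0<r,s\le1,\ F(x,r,s)=z\}.
\end{align*}
For $p=\infty$, the rate function in both cases is $\Lambda_\infty^*(z^2)$ for $z\in[0,2]$ and $+\infty$ otherwise.
\end{theorem}

\begin{theorem}\label{LDPsmall}
Let $1\le p<2$. Both in the ball and on its boundary, $(D_{n,p})_n$ satisfies an LDP on $\R$ with speed $n^{p/2}$ and good rate function
\[
I_p(z)=
\begin{cases}
\dfrac{2^{1-p}}p\,(z^2-c_p^2)^{p/2},&z\ge c_p,\\[1mm]
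+\infty,&z<c_p.
\end{cases}
\]
\end{theorem}

Section \ref{S2} provides the tools, and Section \ref{S3} compares the method with earlier work. Theorem \ref{CLT} is proved in Section \ref{S4}, which uses only Sections \ref{S21}--\ref{S23}. Theorems \ref{LDPlarge} and \ref{LDPsmall} are proved in Sections \ref{S5} and \ref{S6}.

\section{Notation and preliminaries}\label{S2}

\subsection{General notation}\label{S21}

We usually suppress the index $n$, and write $D=D_{n,p}$. The law $N(0,0)$ is the point mass at $0$. For positive random variables $Z_n$ and constants $a>0$, $v\ge0$,
\begin{equation}\label{log}
\sqrt n\,(Z_n-a)\dto N(0,a^2v)
\quad\Longleftrightarrow\quad
\sqrt n\,\log(Z_n/a)\dto N(0,v).
\end{equation}
This follows from Slutsky's theorem, since either side forces $Z_n\to a$ in probability, and $\log x\sim x-1$ as $x\to1$.

\subsection{Independent radii for $l_p^n$-balls}\label{S22}

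The cone measure $\mu(A)$ of a Borel set $A\subseteq\partial B_p^n$ is the proportion of the volume of $B_p^n$ occupied by $\{ta:a\in A,\ 0\le t\le1\}$. By scaling, the part of this sector with $t\le r$ occupies the proportion $r^n\mu(A)$. Hence, if $\Theta\sim\mu$ and $U$ is uniform on $[0,1]$ and independent of $\Theta$, then
\begin{equation}\label{polar}
U^{1/n}\Theta\ \text{ is uniform in }B_p^n .
\end{equation}
The first assertion of the next lemma is a form of the representations in \cite{SZ,RR,BGMN}.

\begin{lemma}\label{radius}
Let $0<p\le\infty$. On a possibly enlarged probability space there is a positive random variable $R=R_n$, independent of $X$, such that the coordinates $g_1,\dots,g_n$ of $G:=n^{1/p}RX$ are independent copies of $g$. Moreover,
\[
\sqrt n\,\log R\dto N(0,1/p).
\]
\end{lemma}

\begin{proof}
The joint density of $n$ independent copies of $g$ is a non-increasing function of $\|x\|_p$. By the layer-cake formula, their joint law is a mixture of the uniform distributions on the balls $rB_p^n$, $r>0$. By \eqref{polar}, it is then also a mixture of dilates of $\mu$. In either case, choose $n^{1/p}R$ according to the mixing law, independently of $X$.

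Taking norms gives
\begin{equation}\label{logR}
\log R=\log\bigl(n^{-1/p}\|G\|_p\bigr)-\log\|X\|_p .
\end{equation}
By \eqref{polar}, $-n\log\|X\|_p$ is zero or standard exponential, so $\sqrt n\log\|X\|_p\to0$ in probability. If $p=\infty$, then $G$ is uniform in the cube and the same holds for $\sqrt n\log\|G\|_\infty$. If $p<\infty$, the first term in \eqref{logR} is $\frac1p\log(\frac1n\sum_i|g_i|^p)$, and $|g|^p$ has mean $m_p=1$ and variance $m_{2p}-1=p$. The classical CLT and \eqref{log} give the limit $N(0,p/p^2)$.
\end{proof}

\subsection{Cancelling an independent summand}\label{S23}

We use the following standard fact.

\begin{lemma}\label{cancel}
For each $n$, let $A_n$ and $B_n$ be independent real random variables. If $A_n\dto N(0,a)$ and $A_n+B_n\dto N(0,b)$, then $b\ge a$ and $B_n\dto N(0,b-a)$.
\end{lemma}

\begin{proof}
For fixed $t\in\R$ and large $n$ we have $\E e^{itA_n}\ne0$, and
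\[
\E e^{itB_n}=\frac{\E e^{it(A_n+B_n)}}{\E e^{itA_n}}\longrightarrow e^{-(b-a)t^2/2}.
\]
The left side has modulus at most $1$, so $b\ge a$. L\'evy's continuity theorem finishes the proof.
\end{proof}

\subsection{Large deviations}\label{S24}

A good rate function is a map $I:\R^d\to[0,\infty]$ with compact sublevel sets. Random vectors $Z_n$ satisfy an LDP with speed $s_n$ and rate function $I$ if, for all closed $C$ and open $O$,
\[
\limsup_{n\to\infty}\frac{\log\PP(Z_n\in C)}{s_n}\le-\inf_CI,
\qquad
\liminf_{n\to\infty}\frac{\log\PP(Z_n\in O)}{s_n}\ge-\inf_OI .
\]
The following textbook results are needed only in Section \ref{S5}. In all of them the speed is $n$ and the rate functions are good.

\begin{itemize}
\item \emph{Cram\'er's theorem} \cite[Corollary 6.1.6]{DZ}. If the logarithmic moment generating function $\Lambda$ of a random vector is finite near $0$, then the means of $n$ independent copies satisfy an LDP with rate function $\Lambda^*$.
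\item \emph{Products} \cite[Exercise 4.2.7]{DZ}. If $Z_n$ and $Z_n'$ are independent and satisfy LDPs with rate functions $I$ and $I'$, then $(Z_n,Z_n')$ satisfies an LDP with rate function $I(x)+I'(x')$.
\item \emph{Contraction} \cite[Lemma 4.1.5, Theorem 4.2.1]{DZ}. Let $Z_n$ satisfy an LDP with rate function $I$ and lie almost surely in a Borel set $E\supseteq\{I<\infty\}$. If $f:E\to\R$ is continuous, then $f(Z_n)$ satisfies an LDP with rate function $z\mapsto\inf\{I(x):x\in E,\ f(x)=z\}$.
\item \emph{Perturbation} \cite[Theorem 4.2.13]{DZ}. An LDP is preserved if $Z_n$ is changed by at most $\varepsilon_n$, for constants $\varepsilon_n\to0$.
\end{itemize}

Section \ref{S6} uses Hoeffding's inequality \cite{Ho}: a mean $Z$ of $n$ independent $[0,L]$-valued random variables satisfies $\PP(|Z-\E Z|\ge\delta)\le2e^{-2n\delta^2/L^2}$ for $\delta>0$.

\section{Previous results and comparison}\label{S3}

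For $p=2$, Theorem \ref{CLT} gives $\sqrt{2n}\,(\|X-Y\|_2-\sqrt2)\dto N(0,1)$. This goes back to \cite{H,L}, where rotational invariance is used.

For general $p$, the only earlier proof we know is that of \cite{AMP}. As in the treatment of norms in \cite{KPT}, it \emph{divides} vectors with independent coordinates by their norms. Numerators and denominators are then correlated, so their joint fluctuations have to be found. This is done with a five-dimensional CLT, a $5\times5$ covariance matrix and the multivariate delta method, which settles the boundary for $p<\infty$. Three further arguments treat the ball, the cube and the boundary of the cube.

We instead \emph{multiply} the points by radii $R,R'$ that are independent of them. An identity shows that $RR'D^2$ is, up to a negligible error, a mean of independent real variables. Since the three factors are independent, $R$ and $R'$ can be cancelled. No joint limit law or covariance has to be found, and once Lemma \ref{radius} is known, the four cases need no separate treatment. The term $-4/p$ in $\sigma_p^2$ is also explained: it is the variance removed with the radii.

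Cancelling an independent radius is a classical way to compute moments of homogeneous functions; see \cite[Lemma 6]{BGMN}. We apply that device to characteristic functions. The additional step is identity \eqref{identity}, which is needed because the distance is not homogeneous in each point separately. Logarithms of radii are also split off in the CLT for random simplices in \cite{ABG}, where their fluctuations are negligible. Characteristic functions have been used in other ways to handle a constraint, from Le Cam's work on spacings \cite{LC} to the recent paper \cite{CV}.

For Theorem \ref{LDPsmall}, the proof in \cite{AMP} combines two-sided tail estimates, the large deviation theorem for stretched exponential sums \cite{N,GRR} and an exponential equivalence. We estimate the sum directly and pass to the distance by conditioning on the radii. The estimates follow the known pattern of truncation and one large summand \cite{N,GRR,BKLP}, with the cut at a power of $\log n$ as in \cite{BC}. For Theorem \ref{LDPlarge} we claim no new idea: Section \ref{S5} condenses the argument of \cite{AMP}.

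\section{Central limit theorem}\label{S4}

Apply Lemma \ref{radius} to both points, so that $X,Y,R,R'$ are independent and the $2n$ coordinates $g_i,g_i'$ of $G=n^{1/p}RX$ and $G'=n^{1/p}R'Y$ are independent copies of $g$. Put
\[
T:=\frac1n\sum_{i=1}^n(g_i-g_i')^2,\qquad
Q:=\frac1n\sum_{i=1}^ng_i^2,\qquad
Q':=\frac1n\sum_{i=1}^n(g_i')^2 .
\]
Expanding $D^2=\frac1n\|G/R-G'/R'\|_2^2$ gives
\begin{equation}\label{identity}
RR'D^2=\frac{R'}RQ+\frac R{R'}Q'-\frac2n\langle G,G'\rangle
=T-(R-R')\Bigl(\frac QR-\frac{Q'}{R'}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{CLT}]
By Lemma \ref{radius} and \eqref{log}, $R,R'\to1$ in probability and $\sqrt n\,(R-R')$ is tight. By the law of large numbers, $Q/R$ and $Q'/R'$ both tend to $m_2$ in probability. Thus \eqref{identity} shows that $\sqrt n\,(RR'D^2-T)\to0$ in probability.

The summands of $T$ have mean $2m_2=c_p^2$ and variance $2m_4+2m_2^2$. Also $D>0$ almost surely, as the law of $X$ has no atoms. The classical CLT for $T$, followed by \eqref{log} for $RR'D^2$, therefore yields
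\[
\sqrt n\log R+\sqrt n\log R'+2\sqrt n\log\frac D{c_p}\dto N(0,v),
\qquad v:=\frac{m_4+m_2^2}{2m_2^2}.
\]
The three terms on the left are independent, and the sum of the first two tends to $N(0,2/p)$. By Lemma \ref{cancel}, the third tends to $N(0,v-2/p)$. By \eqref{log}, $\sqrt n\,(D-c_p)$ has a centred Gaussian limit with variance $\frac14c_p^2(v-2/p)=\sigma_p^2$.

For positivity, note that $Q=R^2\cdot n^{2/p-1}\|X\|_2^2$ is also a product of independent factors. Since $\sqrt n\log(Q/m_2)\dto N(0,m_4/m_2^2-1)$ and $\sqrt n\log R^2\dto N(0,4/p)$, Lemma \ref{cancel} gives $m_4/m_2^2-1\ge4/p$. Hence $\sigma_p^2\ge m_2/2>0$.
\end{proof}

\section{Large deviation principles for $2\le p\le\infty$}\label{S5}

\begin{proof}[Proof of Theorem \ref{LDPlarge}, following \cite{AMP}]
Let $p<\infty$, and let $S_n$ be the mean of $n$ independent copies of $V$. By the boundary case of Lemma \ref{radius}, $G/\|G\|_p\sim\mu$. Expanding the square and using \eqref{polar}, we see that $D$ is distributed as $F(S_n,1,1)$ on the boundary and as $F(S_n,U^{1/n},(U')^{1/n})$ in the ball. Here $U,U'$ are uniform on $[0,1]$, and $S_n,U,U'$ are independent.

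Each coordinate of $V$ has modulus at most $1+|h|^p+|h'|^p$, and $\E e^{\lambda|h|^p}=(1-\lambda)^{-1/p}$ for $\lambda<1$. So Cram\'er's theorem applies to $S_n$. By the Cauchy--Schwarz inequality, $S_n\in\mathcal E$ almost surely, and the LDP lower bound then forces $\Lambda_p^*=\infty$ outside $\overline{\mathcal E}$. At a point of $\overline{\mathcal E}\setminus\mathcal E$ we have $u=0$ or $v=0$. Testing with $t=-\lambda e_4$ or $t=-\lambda e_5$ gives $\Lambda_p^*\ge\frac1p\log(1+\lambda)$ there, for every $\lambda>0$. Hence $\{\Lambda_p^*<\infty\}\subseteq\mathcal E$.

Since $\PP(U^{1/n}\le r)=r^n$ for $r\in[0,1]$, the variables $U^{1/n}$ satisfy an LDP with speed $n$ and good rate function $-\log r$ on $(0,1]$, infinite elsewhere. Taking products and contracting by $F$ gives both rate functions.

Now let $p=\infty$. In the cube, $D^2$ is a mean of independent copies of $(g-g')^2\in[0,4]$, so Cram\'er's theorem and contraction by the square root apply. The cone measure is uniform on the union of the facets. It is therefore obtained from a uniform point of the cube by replacing a randomly chosen coordinate with a random sign. Doing this to both points changes $D$ by at most $4/\sqrt n$, which preserves the LDP.
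\end{proof}

\section{Large deviation principles for $1\le p<2$}\label{S6}

We keep the notation of Section \ref{S4}, and put $\kappa:=2^{1-p}/p$.

\begin{lemma}\label{tails}
Let $1\le p<2$ and $y>0$. Then
\[
\limsup_{n\to\infty}\frac{\log\PP(T\ge c_p^2+y)}{n^{p/2}}\le-\kappa y^{p/2},
\qquad
\lim_{n\to\infty}\frac{\log\PP(T\le c_p^2-y)}{n^{p/2}}=-\infty .
\]
\end{lemma}

\begin{proof}
Let $w_i=|g_i-g_i'|$ and $K=(\log n)^2$. Write $T=T_1+T_2$, where $T_1$ collects the terms with $w_i\le K$. We have $\E T_1\to c_p^2$ and $n^{1-p/2}/K^4\to\infty$, so Hoeffding's inequality gives
\begin{equation}\label{bulk}
n^{-p/2}\log\PP(|T_1-c_p^2|\ge\delta)\longrightarrow-\infty\qquad\text{for all }\delta>0 .
\end{equation}
Since $T\ge T_1$, the second claim follows.

By convexity, $\kappa w_1^p\le(|g_1|^p+|g_1'|^p)/p$, so $\E e^{\lambda w_1^p}<\infty$ for all $\lambda<\kappa$. Fix $0<\lambda<\lambda'<\kappa$. For large $n$,
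\[
\E\exp\bigl(\lambda w_1^p\mathbf 1_{\{w_1>K\}}\bigr)
\le1+e^{-(\lambda'-\lambda)K^p}\,\E e^{\lambda'w_1^p}\le1+\frac1n .
\]
As $\|\cdot\|_2\le\|\cdot\|_p$, we have $(nT_2)^{p/2}\le\sum_iw_i^p\mathbf 1_{\{w_i>K\}}$. For $0<\delta<y$, Markov's inequality now yields
\[
\PP(T_2\ge y-\delta)\le\Bigl(1+\frac1n\Bigr)^n\exp\bigl(-\lambda n^{p/2}(y-\delta)^{p/2}\bigr).
\]
Combine this with \eqref{bulk}, and then let $\delta\downarrow0$ and $\lambda\uparrow\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LDPsmall}]
The sublevel sets of $I_p$ are compact intervals, so $I_p$ is a good rate function.

\emph{Upper bound.} By Lemma \ref{radius}, $R$ lies in $[1-n^{-1/4},1+n^{-1/4}]$ with probability tending to $1$. Cut this interval into $\lceil n^{3/4}\rceil$ equal pieces, each of length at most $2/n$, and let $r_n$ be the midpoint of the most likely piece. Then $r_n\to1$, and the event
\[
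A_n:=\{|R-r_n|\le1/n,\ |R'-r_n|\le1/n\}
\]
has probability at least $n^{-2}$ for large $n$. Since $\|X\|_2,\|Y\|_2\le1$, on $A_n$ we have
\[
|\sqrt T-r_nD|\le n^{1/p-1/2}\|(R-r_n)X-(R'-r_n)Y\|_2\le2/\sqrt n .
\]
The event $A_n$ is independent of $D$. Hence, for $z_-<c_p<z_+$ and large $n$,
\begin{align*}
\PP(D\ge z_+)&\le n^2\,\PP\bigl(\sqrt T\ge r_nz_+-2/\sqrt n\bigr),\\
\PP(D\le z_-)&\le n^2\,\PP\bigl(\sqrt T\le r_nz_-+2/\sqrt n\bigr).
\end{align*}
Lemma \ref{tails} and the continuity of $I_p$ at $z_+$ give the LDP upper bound for the half-lines $[z_+,\infty)$ and $(-\infty,z_-]$. A closed set $C$ not containing $c_p$ is covered by at most two such half-lines with endpoints in $C$, so the bound holds for $C$. If $c_p\in C$, it is trivial.

\emph{Lower bound.} Fix $z\ge c_p$, put $a_n=\frac12\sqrt{n(z^2-c_p^2)}$, and let $E_n$ be the event that both $g_1$ and $-g_1'$ lie in $[a_n,a_n+1]$. From the density of $g$,
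\[
\log\PP(E_n)=-\frac2p\,a_n^p+o(n^{p/2})=-\bigl(I_p(z)+o(1)\bigr)n^{p/2}.
\]
Conditioning on $E_n$ does not affect the other coordinates, and $a_n^p=o(n)$. By the law of large numbers, in probability under $\PP(\,\cdot\mid E_n)$,
\[
T\to z^2,\qquad
Q,Q'\to m_2+\frac{z^2-c_p^2}4,\qquad
\frac1n\|G\|_p^p,\ \frac1n\|G'\|_p^p\to1 .
\]
Also $\PP(\|X\|_p\le t\mid E_n)\le t^n/\PP(E_n)\to0$ for $0<t<1$, and likewise for $Y$. So \eqref{logR} gives $R,R'\to1$, and then \eqref{identity} gives $D\to z$, both in conditional probability. For every $\delta>0$ it follows that $\PP(|D-z|<\delta)\ge\frac12\PP(E_n)$ for large $n$. This proves the lower bound for open sets.
\end{proof}

\end{document}
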